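\documentclass[10pt]{llncs}
\usepackage{enumerate,amsmath,amssymb}

\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Switchability and collapsibility are undecidable on four elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fix a finite set $D$ with at least four elements, and let $\Gamma$ range over the finite sets of relations on $D$ that contain all constants. We prove that it is undecidable whether $\Pol(\Gamma)$ has polynomially generated powers (equivalently, is switchable), and whether it is collapsible. This holds even if $\Gamma$ is preserved by the semilattice-without-unit operation of Gap Algebras, and we are promised that $D^n$ either needs $2^n$ generators, or needs only $O(\log n)$ with $\Pol(\Gamma)$ collapsible from a singleton source. We also prove that switchability of such $\Gamma$ is decidable on at most three elements, where it is known to coincide with collapsibility. Thus four is the exact threshold for both problems.
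\end{abstract}

\section{Introduction}

Let $f_{\mathbb{A}}(n)$ be the least number of tuples that generate the $n$th power of a finite algebra $\mathbb{A}$. The algebra has \emph{polynomially generated powers} (PGP) if $f_{\mathbb{A}}$ is bounded above by a polynomial, and \emph{exponentially generated powers} (EGP) if it is bounded below by an exponential. Zhuk \cite{ZhukGap} proved that one of the two always holds. For idempotent algebras he also gave a criterion that can be checked one basic operation at a time.

These notions matter for the \emph{quantified constraint satisfaction problem} QCSP$(\Gamma)$, which asks for the truth of a sentence built from the relations of $\Gamma$ with $\forall$, $\exists$ and $\wedge$. Chen found two conditions on the polymorphism algebra $\Pol(\Gamma)$ that reduce this problem to an ordinary CSP. \emph{Collapsibility} \cite{ChenSicomp} says that the nearly constant tuples generate every power. \emph{Switchability} \cite{ChenPGP} says the same of the tuples that change value only a bounded number of times, and it is equivalent to the PGP \cite{ZhukGap}. In this setting the algebra is given by relations, so Zhuk's criterion concerns infinitely many operations. Carvalho, Madelaine and Martin showed that $k$-collapsibility from a singleton source is decidable for each given $k$. They asked whether one can decide if a structure is $k$-collapsible for \emph{some} $k$ \cite[Question 3]{CMM}.

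There were reasons to expect that one can. Zhuk and Martin \cite{ZM} studied the three-element Gap Algebras, which contain the operation $s$ that sends every pair of distinct elements to a fixed element $c$. They proved that finitely many invariant relations of a switchable Gap Algebra always form a collapsible language, and the operations they construct have arity linear in that of the relations. The equivalence was extended to all idempotent three-element algebras in \cite{CMZ}, and larger domains are raised in \cite{CMMZ}. Moreover, the neighbouring questions about near-unanimity polymorphisms \cite{Barto,ZhukNU} and absorption \cite{BartoBulin} are decidable for finite relational structures of every size.

We show that one further element changes the picture completely, even in the presence of $s$.

\begin{theorem}\label{thm:main}
Let $D$ be a finite set with $|D|\geq 4$ and let $c\in D$. There is an algorithm that turns a two-counter machine $M$ into a finite language $\Gamma_M$ on $D$, containing all constants and preserved by $s$, such that $\mathbb{A}=\Pol(\Gamma_M)$ satisfies the following.
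\begin{itemize}
\item[$(i)$] If $M$ halts, then $f_{\mathbb{A}}(n)=\Theta(\log n)$ and $\mathbb{A}$ is collapsible from source $\{e\}$ for every $e\neq c$.
\item[$(ii)$] If $M$ does not halt, then $f_{\mathbb{A}}(n)\geq 2^n$ for all $n$.
\end{itemize}
\end{theorem}

So the slowest possible growth cannot be told apart from exponential growth. It follows that on four elements no computable function of the arity of the relations bounds the parameter of collapsibility or switchability. We complement this with an algorithm for smaller domains.

\begin{theorem}\label{thm:threshold}
Fix a finite set $D$. For finite languages on $D$ that contain all constants, switchability is decidable if and only if $|D|\leq 3$. The same holds for collapsibility.
\end{theorem}

Machines have been encoded in finite algebras given by operations, for instance by Mar\'oti \cite{Maroti} and Moore \cite{Moore}, and Larrauri \cite{Larrauri} has proved undecidability results for promise templates. Our difficulty is that four elements leave no room to name the states of a machine. Nor can a state be spread over several variables, since a formula may rewire these at will. We store a configuration instead in the \emph{Boolean function} of the free variables that a single quantified variable computes. Each step of the machine is a partial operation on such functions, and it also demands certain minors of its own result as inputs. This makes every degenerate use of the step, with variables identified or replaced by constants, return something that was already known. The device is related to the reconstruction of an operation from its identification minors, familiar from the theory of finitely related clones \cite{MMM}. Sending undefined values to an absorbing element is also how partial algebras are completed in \cite{KKS}.

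The arities of our relations grow very quickly with $M$. We do not settle whether switchability and collapsibility coincide for finite languages on four elements.

\section{Preliminaries}

A \emph{language} $\Gamma$ is a set of relations on a finite set $D$. It \emph{contains all constants} if it contains every singleton unary relation, and then $\Pol(\Gamma)$ is idempotent. A non-empty relation is invariant under $\Pol(\Gamma)$ if and only if it is \emph{pp-definable} from $\Gamma$, that is, definable with $\exists$, $\wedge$ and $=$ \cite{Geiger}. Hence a non-empty $X\subseteq D^n$ generates $D^n$ if and only if no pp-definable relation other than $D^n$ contains $X$. For finite $\Gamma$ we can decide whether a given relation is pp-definable, and whether a given $X$ generates $D^n$, by listing the polymorphisms of the relevant arity.

We call $\Gamma$ and $\Pol(\Gamma)$ \emph{$k$-collapsible from source $B\subseteq D$} if every $D^n$ is generated by the tuples in which some element of $B$ fills all but at most $k$ places. They are \emph{$k$-switchable} if every $D^n$ is generated by the tuples $x$ with at most $k$ \emph{switches}, which are the indices $i$ with $x_i\neq x_{i+1}$. These definitions agree with Chen's \cite{CMM,CMMZ}. We omit $k$ when it is quantified existentially, and we omit $B$ when it is $D$. Clearly $k$-collapsible implies $2k$-switchable.

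Let $\alpha,\beta$ be proper subsets of $D$ with $\alpha\cup\beta=D$. A co-ordinate $i$ of an operation $f$ is \emph{$\alpha\beta$-projective} if $x_i\in S$ implies $f(x)\in S$, for both $S=\alpha$ and $S=\beta$. The operation is $\alpha\beta$-projective if it has such a co-ordinate. We use two results of \cite{ZhukGap}. A finite algebra is switchable if it has the PGP, and has the EGP otherwise. A finite idempotent algebra has the EGP if and only if, for some such $\alpha$ and $\beta$, all its operations are $\alpha\beta$-projective.

\begin{lemma}\label{lem:switch}
Given $k$ and a finite language with all constants, we can decide whether it is $k$-switchable.
\end{lemma}
\begin{proof}
It suffices to check that the tuples with at most $k$ switches generate $D^{k+2}$. Suppose that they do, and take a tuple with $j>k$ switches. Treat each of its $j+1$ constant blocks as one co-ordinate. Generate the first $k+2$ blocks from tuples with at most $k$ switches, and keep the other blocks fixed, as idempotence allows. The tuples used have fewer than $j$ switches, so we conclude by induction. \qed
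\end{proof}

We also need some facts on Boolean functions $f:\{0,1\}^n\to\{0,1\}$, which we identify with their sets of true points. A \emph{term} is a conjunction of literals in distinct variables, that is, a subcube. Its \emph{length} is the number of literals, and the term of length $0$ is $1$. The \emph{width} of $f$ is the least $N$ such that $f$ is a disjunction of terms of length at most $N$. A \emph{certificate} at a point $p$ is a set of variables whose values at $p$ determine $f(p)$. We write $p^S$ for $p$ with the variables in $S$ flipped. \emph{Components} are taken in the graph that joins two true points when they differ in one variable.

A point lies \emph{between} $p$ and $q$ if it agrees with them wherever they agree with each other. Two true points \emph{clash} if a false point lies between them. Let $\cl(f)$ be the largest size of a set of pairwise clashing true points. This is the usual fooling-set bound for disjunctive normal forms, and part $(iii)$ below follows an argument of Nisan \cite{Nisan}.

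\begin{lemma}\label{lem:clash}
Let $f$ be a Boolean function and $d\geq 1$.
\begin{itemize}
\item[$(i)$] If $f$ is a disjunction of at most $d$ terms, then $\cl(f)\leq d$.
\item[$(ii)$] If $\cl(f)\leq 1$, then $f$ is $0$ or a term.
\item[$(iii)$] If $\cl(f)\leq d$ and $f$ has width at most $N$, then $f$ has a certificate of size at most $dN$ at every point.
\end{itemize}
\end{lemma}
\begin{proof}
$(i)$ Two points of the same term do not clash.

$(ii)$ Let $p$ be true and let $U$ be the set of variables in which some true point differs from $p$. Then $p^{\{i\}}$ is true for each $i\in U$. For $i\notin S$, the point $p^{S\cup\{i\}}$ lies between $p^S$ and $p^{\{i\}}$. By induction $p^S$ is true for all $S\subseteq U$.

$(iii)$ This is clear at true points. Let $p$ be false, and call $S$ a \emph{block} if it is minimal such that $p^S$ is true. Then $p^S$ satisfies a term of length at most $N$ that implies $f$. By minimality $S$ consists of variables of this term, so $|S|\leq N$. Disjoint blocks give clashing points, since $p$ lies between them. So a maximal family of disjoint blocks has at most $d$ members. Its union meets every block and is therefore a certificate at $p$. \qed
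\end{proof}

\noindent\textbf{Globally}, in Sections~\ref{sec:rel} and~\ref{sec:gates}: $D$ contains four distinct elements $0,1,2,c$, and $E=D\setminus\{c\}$. We put $s(x,x)=x$, and $s(x,y)=c$ for $x\neq y$. Note that $E^n$ generates $D^n$ under $s$. The map $\chi:E\to\{0,1\}$ sends $0$ and $1$ to $0$ and all other elements to $1$. It acts on tuples co-ordinatewise.

\section{Relations from gates}\label{sec:rel}

A \emph{gate} is a partial map $G:\{0,1\}^K\times\{0,1\}^r\to\{0,1\}$, where $r\geq 0$. Its first $K$ arguments are its \emph{selectors} and the others are its \emph{wires}. Let each of $\sigma_1,\ldots,\sigma_K$ be a literal or a constant, and let $f_1,\ldots,f_r$ be Boolean functions, all in the same $n$ variables. If
\[ h(p)=G(\sigma_1(p),\ldots,\sigma_K(p);f_1(p),\ldots,f_r(p)) \]
is defined at \emph{every} point $p$, we say that $G$ \emph{applies} and has \emph{result} $h$. For a finite set $\G$ of gates with $K$ selectors each, the \emph{derivable} functions are those obtained from $0$ and $1$ by applying gates of $\G$. Note that a derived function may be used as a wire but not as a selector.

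The language $\Gamma(\G)$ consists of the constants and one relation for each $G\in\G$ and each $\varepsilon\in\{0,1\}^K$. This relation holds of $(x_1,\ldots,x_K,w_1,\ldots,w_r,y)$ when either
\begin{itemize}
\item $c$ occurs among the \emph{inputs} $x_1,\ldots,x_K,w_1,\ldots,w_r$, \textbf{or}
\item no input is $c$, every $w_j$ lies in $\{0,1\}$, and $G(\chi(x)\oplus\varepsilon;w)$ is defined and equal to the \emph{output} $y$.
\end{itemize}
It is preserved by $s$. Indeed, if $s$ takes two of its tuples to a tuple with no input $c$, then these two have the same inputs, and so the same output.

\begin{lemma}\label{lem:egp}
Suppose that, for all $n$, every term in $n$ variables is derivable. Then for each $p\in\{0,1\}^n$ the complement in $D^n$ of $V_p=\{x\in E^n:\chi(x)=p\}$ is pp-definable from $\Gamma(\G)$. Hence $D^n$ needs at least $2^n$ generators.
\end{lemma}
\begin{proof}
Write a derivation of the term $\{p\}$ as a tree. Take one quantified variable for each node and one constraint for each application of a gate. Use $\varepsilon$ for the signs of the selectors and the singleton relations for constants. Finally require the root to be $0$. For $x\in E^n$ every node is forced to the value of its function at $\chi(x)$, so the formula holds exactly when $\chi(x)\neq p$.

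Now let $x$ have an entry $c$. Call a node \emph{void} if a free variable with value $c$ occurs in its subtree. The root is void, since $\{p\}$ depends on all its variables. Give the root the value $0$, the other void nodes the value $c$, and the remaining nodes the values they compute. The constraint at a void node has an input $c$, so this is a solution.

A generating set must meet each of the $2^n$ disjoint non-empty sets $V_p$. \qed
\end{proof}

An \emph{$\ell$-cylinder} is a subset of $E^n$ obtained by fixing at most $\ell$ co-ordinates to elements of $E$.

\begin{lemma}\label{lem:cyl}
Suppose there is $B\geq 1$ such that every derivable function has a certificate of size at most $B$ at every point. Then there is $\ell$ such that every relation $\rho\neq D^n$ that is pp-definable from $\Gamma(\G)$ is disjoint from some $\ell$-cylinder.
\end{lemma}
\begin{proof}
Let $\ell=K+(r+2)B$, where $r$ is the largest number of wires of a gate. Assume that $\rho$ meets every $\ell$-cylinder. We show that $E^n\subseteq\rho$, which gives $\rho=D^n$.

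Take a pp-definition of $\rho$ and remove by substitution the equalities that involve quantified variables. By our assumption there is no equality between distinct free variables, no free variable is required to be a constant, and no variable is required to be two different constants.

We will declare some variables $y$ \emph{determined} and give each a map $\val_y:E^n\to E$. Every solution whose free part is $x\in E^n$ will give $y$ the value $\val_y(x)$. Each $\val_y$ will be a projection, a constant, or $f\circ\chi$ with $f$ derivable. We begin with the free variables and the variables required to be a constant from $E$. Then we repeatedly process a new gate constraint whose inputs are all determined.

For a selector input $y$, the map $\chi\circ\val_y$ is $\chi(x_i)$ for some $i$ or is constant, because $\chi(0)=\chi(1)$. For a wire input $y$, the map $\val_y$ is not a projection $x_i$, as otherwise $\rho$ would miss the cylinder $x_i=2$. Nor is it a constant outside $\{0,1\}$, as $\rho\neq\emptyset$. So each wire input has the form $f\circ\chi$ with $f$ derivable.

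Suppose the gate were undefined on these inputs at some $x\in E^n$. Fix the co-ordinates of $x$ that are read by the selectors or lie in a certificate, of size at most $B$, for one of the wires. This gives an $\ell$-cylinder that misses $\rho$. Hence the gate applies, and its result $h$ is derivable.

Let $y$ be the output of the constraint. It is not required to be $c$, as $\rho$ meets $E^n$. If $y$ is already determined, then $\val_y=h\circ\chi$, since a disagreement at one point would persist on a $2B$-cylinder. Otherwise we declare $y$ determined and put $\val_y=h\circ\chi$.

When the process stops, take any $x\in E^n$. Give each determined variable $y$ the value $\val_y(x)$ and every other variable the value $c$. The singleton constraints and the processed constraints hold, and every other constraint has an input $c$. Thus $x\in\rho$. \qed
\end{proof}

\begin{corollary}\label{cor:log}
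Under the hypothesis of Lemma~\ref{lem:cyl}, $\Gamma(\G)$ is collapsible from source $\{e\}$ for each $e\in E$, and the least generating sets of $D^n$ have size $\Theta(\log n)$.
\end{corollary}
\begin{proof}
Any set that meets all $\ell$-cylinders generates $D^n$. The tuples with all but at most $\ell$ entries equal to $e$ form such a set. There are at most $(n|E|+1)^\ell$ cylinders, and a random tuple of $E^n$ lies in a given one with probability at least $|E|^{-\ell}$. So $O(\log n)$ tuples suffice. Conversely, a generating set must distinguish any two co-ordinates, so it has at least $\log_{|D|}n$ members. \qed
\end{proof}

\section{Gates that simulate a counter machine}\label{sec:gates}

A machine $M$ has a finite set $Q$ of states, an initial state $q_0$ and two counters, both initially zero. Its instructions are triples $(q,\mathrm{op},q')$, where op is $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$ for $j\in\{1,2\}$, or else tick. The operation $\mathrm{dec}_j$ is enabled only when counter $j$ is positive, $\mathrm{zero}_j$ only when it is zero, and tick leaves the counters alone. At most one instruction is enabled in each configuration, so $M$ has a unique maximal run, and $M$ \emph{halts} if this is finite. The halting problem for such machines is $\Sigma^0_1$-complete \cite{Minsky}. By inserting ticks we may assume that the first instruction of the run, and every second one after it, is a tick.

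\paragraph{Patterns.} Let $k=2|Q|+6$ and $d=k+4$. Elements of $\{0,1\}^k$ will be called \emph{patterns}, and the \emph{weight} of a pattern is its number of $1$s. Give each state $q$ its own number $i\in\{2,\ldots,|Q|+1\}$. Let $T_q$ be a tree on $\{1,\ldots,k\}$ made of three paths, of lengths $1$, $i$ and $k-2-i$, that leave a common vertex. Let $C_q$ consist of the zero pattern and the characteristic vectors of the edges of $T_q$. Then $|C_q|=k$.

\begin{lemma}\label{lem:rigid}
If a map that permutes and negates co-ordinates sends $C_q$ into $C_{q'}$, then it is the identity and $q=q'$.
\end{lemma}
\begin{proof}
The map is a bijection from $C_q$ to $C_{q'}$ that preserves Hamming distance. Each edge of either tree is disjoint from some other edge, so in each set only the zero pattern is at distance $2$ from all the rest. Hence the map fixes zero and is an isomorphism from $T_q$ to $T_{q'}$. Our trees are pairwise non-isomorphic and have no non-trivial automorphism. \qed
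\end{proof}

Fix also a set $P$ of $d-1$ patterns of weight $2$, a pattern $u_*$ of weight $5$, and four distinct patterns $u_0,u_1,u_2,u_3$ of weight $4$ adjacent to $u_*$.

Let $z$ be a $k$-tuple of literals in distinct variables. For a pattern $v$, write $\langle v\rangle$ for the term $z=v$. Write $f[v]$ for the \emph{slice} of $f$ at $z=v$, which is a function of the other variables. With respect to $z$, we say that
\begin{itemize}
\item $g$ \emph{has state $q$} if $g[v]=1$ for $v\in C_q$, and $g[v]=0$ for $v\notin C_q\cup\{u_0,u_1,u_2,u_3\}$;
\item $w$ is a \emph{$j$-probe}, for $0\leq j\leq 3$, if $w[v]=1$ for $v\in P$, and $w[v]=0$ for $v\notin P\cup\{u_*,u_j\}$.
\end{itemize}
We say that $g$ \emph{encodes} the configuration $(q,n_1,n_2)$ on a set $Y$ of variables, disjoint from those of $z$, if $g$ has state $q$ and the following hold.
\begin{itemize}
\item The slices $g[u_0]$, $g[u_1]$ and $g[u_2]$ are terms in exactly the variables $Y$.
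\item For $j=1,2$, exactly $n_j$ variables have opposite signs in $g[u_j]$ and $g[u_0]$.
\item The slice $g[u_3]$, called the \emph{clock}, is a term in some of the variables $Y$.
\end{itemize}
Such a function $g$ is a disjunction of $d$ terms.

\paragraph{The gates.} Every gate in the set $\G_M$ has $K=2^{(d+1)^2}+1$ selectors $\sigma_1,\ldots,\sigma_K$. We write $z=(\sigma_1,\ldots,\sigma_k)$ and $y=\sigma_{k+1}$, and we call the result $h$. Each requirement below is to be read pointwise. For example, $g[u_1]=w[u_1]\wedge y$ means that the bits on the wires $g$ and $w$ satisfy $g=w\wedge y$ whenever the selector bits satisfy $z=u_1$. A gate is defined on exactly those tuples of bits that meet its requirements.

\begin{description}
\item[Base.] There are no wires, and $h$ is a disjunction of at most $d$ terms in the selectors. There is one gate for each such disjunction.

\item[Union.] There are wires $f_1,\ldots,f_d$ with $f_i\leq\lambda_i$, and $h=f_1\vee\cdots\vee f_d$. There is one gate for each choice of $\lambda_1,\ldots,\lambda_d$ among the selectors and their negations.

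\item[Start.] There are wires $w_0,\ldots,w_3$, where $w_j$ is a $j$-probe and the four slices $w_j[u_*]$ are equal. The result has state $q_0$, and $h[u_j]=w_j[u_j]$ for each $j$.

\item[Step.] There is one gate for each instruction $(q,\mathrm{op},q')$. It has a wire $g$ with state $q$, and the result has state $q'$. We have $h[u_i]=g[u_i]$ for each $i$, except as stated below.
\begin{itemize}
\item For $\mathrm{zero}_j$, there are also a $0$-probe $w_0$ and a $j$-probe $w_j$, with $w_0[u_*]=w_j[u_*]$, $w_0[u_0]=g[u_0]$ and $w_j[u_j]=g[u_j]$.
\item For $\mathrm{inc}_j$ and $\mathrm{dec}_j$, there is also a $j$-probe $w$ with $w[u_*]=0$ and $g[u_j]=w[u_j]\wedge y$. We require $g[u_0]\leq y$ for $\mathrm{inc}_j$, and $g[u_0]\leq\neg y$ for $\mathrm{dec}_j$. We put $h[u_j]=w[u_j]\wedge\neg y$.
\item For tick, there is also a $3$-probe $w$ with $w[u_*]=0$ and $g[u_3]=w[u_3]\wedge y$. We put $h[u_3]=w[u_3]$.
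\end{itemize}

\item[Finish.] There is one gate for each state $q$. It has a wire $g$ with state $q$ and $g[u_3]=1$, and $h=g\wedge\langle u_0\rangle$.
\end{description}
Every gate other than the Base gates has, in addition, the following \emph{guard wires}.
\begin{itemize}
\item For each $i$ and each bit $b$, a wire required to equal $h$ whenever $\sigma_i=b$.
\item For each $i<j$ and each bit $b$, a wire required to equal $h$ whenever $\sigma_i\oplus\sigma_j=b$.
\end{itemize}
We put $\Gamma_M=\Gamma(\G_M)$. This language is finite and can be computed from $M$.

\subsection{The non-halting case}

Suppose the selectors are literals in distinct variables. We can then meet the requirement on a guard wire by substituting, in $h$, a constant or another literal for the variable of $\sigma_i$. If $h$ is a disjunction of at most $d$ terms, then so is the new function. Its terms are no longer, and it mentions fewer variables. We always fill the guard wires in this way in the next two proofs.

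\begin{lemma}\label{lem:saturate}
If all terms of length less than $N$ are derivable, then so is every disjunction of at most $d$ such terms.
\end{lemma}
\begin{proof}
We use induction on the number of variables mentioned. If there are at most $K$, or if one of the terms is $1$, a Base gate suffices. Otherwise choose $K$ of the variables as selectors, including one from each term. Apply a Union gate to the terms, repeating some if necessary. The guard wires are derivable by induction. \qed
\end{proof}

\begin{proposition}\label{prop:complete}
If $M$ does not halt, then every term is derivable.
\end{proposition}
\begin{proof}
We use induction on the length $N$ of the term. Base gates cover $N\leq K$, so let $N>K$ and $t=N-k$. With a suitable choice of literals $z$, the term is $\langle u_0\rangle\wedge\pi$, where $\pi$ is a term in a set $Y$ of $t$ variables. We draw all selectors from the $N$ variables of the term, using distinct variables within each application.

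Each result below is a disjunction of at most $d$ terms in these $N$ variables. Its guard wires mention at most $N-1$ variables, so they are derivable by Lemma~\ref{lem:saturate}. By the same lemma, two kinds of $j$-probe $w$ are derivable:
\begin{itemize}
\item[(a)] the one with $w[u_*]=w[u_j]=\pi$;
\item[(b)] any one with $w[u_*]=0$ in which $w[u_j]$ is a term of length less than $t$.
\end{itemize}
Indeed, each consists of the $d-1$ terms $\langle v\rangle$ with $v\in P$ and one more term of length at most $N-1$. For (a) this uses the adjacency of $u_*$ and $u_j$.

The Start gate, with probes of kind (a), gives a function $g$ that encodes $(q_0,0,0)$ on $Y$ and has $g[u_j]=\pi$ for all $j$. We now follow the run of $M$ up to its $t$th tick. The slice at $u_0$ remains $\pi$ throughout.

For $\mathrm{zero}_j$ we have $g[u_j]=\pi$, and probes of kind (a) serve. For $\mathrm{inc}_j$, counter $j$ is less than $t$, so $g[u_j]$ and $\pi$ share a literal $y$. For $\mathrm{dec}_j$, some literal $y$ of $g[u_j]$ occurs negated in $\pi$. In both cases we use the probe of kind (b) in which $w[u_j]$ is $g[u_j]$ with $y$ deleted. The result encodes the next configuration. For tick, we take any literal $y$ of the clock and delete it in the same way.

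After $t$ ticks the clock is $1$, and a Finish gate gives $\langle u_0\rangle\wedge\pi$. \qed
\end{proof}

\subsection{The halting case}

Suppose now that the run of $M$ is finite and has $T$ ticks. Put $t=\max(T+1,K)$ and $N=k+t$. A function $f$ is \emph{short} if $\cl(f)\leq d$ and its width is less than $N$. A function is \emph{live} if, for some $z$ and some set $Y$ of $t$ variables, it encodes a configuration that the run reaches after $\tau$ ticks, and its clock has length at least $t-\tau$. Since $\tau\leq T$, the clock of a live function is never $1$. Both short and live functions have $\cl\leq d$ and width at most $N$.

In the next two lemmas $z$ is any $k$-tuple of literals in distinct variables.

\begin{lemma}\label{lem:live}
Let $g$ be live, with literals $z'$ and state $q'$. Then $g$ implies no literal, and it is not a probe with respect to $z$. If it has state $q$ with respect to $z$, then $z=z'$ and $q=q'$.
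\end{lemma}
\begin{proof}
Every co-ordinate takes both values on $C_{q'}$, so the terms $z'=v$ with $v\in C_{q'}$ have no literal in common. This proves the first claim.

The patterns at which $g$ has a non-zero slice with respect to $z'$ all have even weight, so no two are adjacent. The components of $g$ are therefore its $d$ terms. Exactly $k$ of them have length $k$, namely the terms $z'=v$ with $v\in C_{q'}$.

If $g$ is a probe with respect to $z$, then $\langle v\rangle$ is a component for each $v\in P$, because the slices at patterns of weight $1$ or $3$ vanish. This is impossible since $|P|>k$. Likewise, if $g$ has state $q$ with respect to $z$, then $\langle v\rangle$ is a component for each $v\in C_q$. So $z$ and $z'$ have the same variables, and Lemma~\ref{lem:rigid} applies. \qed
\end{proof}

\begin{lemma}\label{lem:probe}
Let $w$ be a short $j$-probe with respect to $z$. Each of $w[u_*]$ and $w[u_j]$ is $0$ or a term of length at most $t$. If either is a term of length $t$, then they are equal.
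\end{lemma}
\begin{proof}
Let $F=w\wedge(\langle u_*\rangle\vee\langle u_j\rangle)$, and choose a point in $\langle v\rangle$ for each $v\in P$. Each chosen point clashes with every true point that has a different pattern. To see this, flip one variable of $z$ in which they differ, which gives a pattern of weight $1$ or $3$.

The set $\langle u_*\rangle\vee\langle u_j\rangle$ is a subcube, so two points that clash for $F$ also clash for $w$. With the $d-1$ chosen points they would give $\cl(w)>d$. Hence $F$ is $0$ or a term, by Lemma~\ref{lem:clash}$(ii)$.

Suppose $F$ is a term. It is then a component of $w$, so its length is less than $k+t$. It contains the $k-1$ literals common to $\langle u_*\rangle$ and $\langle u_j\rangle$. If it mentions the remaining variable of $z$, then one slice is $0$ and the other has length less than $t$. Otherwise the two slices are the same term, of length at most $t$. \qed
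\end{proof}

\begin{proposition}\label{prop:sound}
If $M$ halts, then every derivable function is short or live.
\end{proposition}
\begin{proof}
The constants are short. So is every result of a Base gate, since $K<N$. Consider an application of any other gate in which all wires are short or live, and let $h$ be its result.

If a selector is constant, or two selectors share a variable, then $h$ equals one of the guard wires and we are done. So we may assume that the selectors are literals in distinct variables.

Next we show that $\cl(h)\leq d$. Otherwise take $d+1$ pairwise clashing true points and a false point between each pair. These are at most $(d+1)^2$ points. By the choice of $K$, two selectors agree on all of them. The corresponding guard wire equals $h$ on these points, so it has $\cl>d$, a contradiction.

Thus $h$ is short as soon as its width is less than $N$. Note also that a term which implies a function $g$ with a state lies within a single slice, as the non-zero slices are pairwise non-adjacent. This gives:
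\begin{itemize}
\item[(*)] a function $g$ with a state has width less than $N$ if and only if each $g[u_j]$ has width less than $t$.
\end{itemize}
By Lemma~\ref{lem:live} all probes in the application are short, so Lemma~\ref{lem:probe} applies to them. In particular, if a $j$-probe has $w[u_*]=0$, then $w[u_j]$ is $0$ or a term of length less than $t$.

(Case 1: Union.) Each $f_i$ implies a literal, so it is short by Lemma~\ref{lem:live}. Hence $h$ has width less than $N$.

(Case 2: Start.) If no $w_j[u_j]$ is a term of length $t$, then $h$ is short by (*). If one of them is, it equals the common slice at $u_*$, and then so do the other three. In that case $h$ encodes $(q_0,0,0)$ with a clock of length $t$, so $h$ is live.

(Case 3: Step, with $g$ short.) By (*) we need only look at the slice that changes. For tick it is $w[u_3]$, which has width less than $t$. For $\mathrm{inc}_j$ and $\mathrm{dec}_j$ it is $w[u_j]\wedge\neg y$. This could have length $t$ only if $w[u_j]$ had length $t-1$ and did not mention the variable of $y$. But then $g[u_j]=w[u_j]\wedge y$ would also have length $t$, contrary to (*). So $h$ is short.

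(Case 4: Step, with $g$ live.) By Lemma~\ref{lem:live}, $g$ encodes its configuration $(q,n_1,n_2)$ with respect to the tuple $z$ of this application, and $q$ is the state from which the instruction starts.

For $\mathrm{zero}_j$, the term $g[u_0]$ has length $t$. Two uses of Lemma~\ref{lem:probe} give
\[ g[u_0]=w_0[u_*]=w_j[u_*]=g[u_j], \]
so $n_j=0$.

For $\mathrm{inc}_j$ and $\mathrm{dec}_j$, the term $g[u_j]=w[u_j]\wedge y$ has length $t$, while $w[u_j]$ has smaller length. So $h[u_j]$ is $g[u_j]$ with its literal $y$ negated. For $\mathrm{inc}_j$ the term $g[u_0]$ contains $y$, and counter $j$ goes up by one. For $\mathrm{dec}_j$ it contains $\neg y$, so $n_j>0$ and counter $j$ goes down by one.

For tick, the new clock $w[u_3]$ is a term with $g[u_3]=w[u_3]\wedge y$. So it is the old clock with at most one literal deleted.

In each case the instruction is enabled and $h$ encodes the next configuration of the run, with a clock of sufficient length. So $h$ is live.

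(Case 5: Finish.) Since $g[u_3]=1$, Lemma~\ref{lem:live} shows that $g$ is not live. So $g$ is short, and by (*) $h=\langle u_0\rangle\wedge g[u_0]$ has width less than $N$. \qed
\end{proof}

\subsection{Undecidability}

We can now prove Theorem~\ref{thm:main}. If $M$ halts, then by Proposition~\ref{prop:sound} and Lemma~\ref{lem:clash}$(iii)$ every derivable function has certificates of size at most $dN$. Corollary~\ref{cor:log} then gives part $(i)$. If $M$ does not halt, Proposition~\ref{prop:complete} and Lemma~\ref{lem:egp} give part $(ii)$.

In the following corollaries $|D|\geq 4$ is fixed, and all languages are finite, contain all constants and are preserved by $s$.

\begin{corollary}\label{cor:undec}
Logarithmic growth, collapsibility from a singleton source, and collapsibility are $\Sigma^0_1$-hard properties of languages on $D$. Switchability, or equivalently the PGP, is $\Sigma^0_1$-complete.
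\end{corollary}
\begin{proof}
Each of these properties holds for $\Gamma_M$ exactly when $M$ halts. Switchability is in $\Sigma^0_1$ by Lemma~\ref{lem:switch}. \qed
\end{proof}

\begin{corollary}
There is no computable function $b$ with the following property: every language on $D$ with relations of arity at most $r$ that is collapsible from a singleton source is $b(r)$-switchable. The same is true with ``$b(r)$-collapsible'' in place of ``$b(r)$-switchable''.
\end{corollary}
\begin{proof}
Given such a $b$, and with $r$ the largest arity in $\Gamma_M$, the machine $M$ would halt if and only if $\Gamma_M$ is $2b(r)$-switchable. Lemma~\ref{lem:switch} decides this. \qed
\end{proof}

A subset $C\subsetneq D$ is a \emph{projective subuniverse} if all the relations $x_1\in C\vee\cdots\vee x_n\in C$ are pp-definable. The last corollary contrasts with the decidability of absorption \cite{BartoBulin}.

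\begin{corollary}
It is undecidable whether $\{0,1,c\}$ is a projective subuniverse of a given language on $D$.
\end{corollary}
\begin{proof}
The $n$-ary relation in question is the complement of $V_{(1,\ldots,1)}$. If $M$ does not halt, it is pp-definable from $\Gamma_M$ by Lemma~\ref{lem:egp}. If $M$ halts and $n>\ell$, it is not, since $V_{(1,\ldots,1)}$ contains no $\ell$-cylinder. \qed
\end{proof}

\section{Three elements}

The construction used two values for the wires, which the selectors cannot tell apart, a third value for the selectors to detect, and $c$. We now show that four elements are really needed. Throughout this section $|D|\leq 3$ and $\Gamma$ is a finite language with all constants.

\begin{lemma}\label{lem:ternary}
Suppose that no binary polymorphism of $\Gamma$ has two $\alpha\beta$-projective co-ordinates. If all ternary polymorphisms are $\alpha\beta$-projective, then all polymorphisms are.
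\end{lemma}
\begin{proof}
Let $f$ be an $n$-ary polymorphism. For $J\subseteq\{1,\ldots,n\}$, let $f_J(x,y)$ be obtained by putting $x$ at the places in $J$ and $y$ elsewhere. Call $J$ \emph{large} if the first co-ordinate of $f_J$ is projective.

Projective co-ordinates stay projective when variables are identified. So in any partition of $\{1,\ldots,n\}$ into three possibly empty parts exactly one part is large, namely the one that gives the projective co-ordinate of the corresponding ternary operation. Hence the empty set is not large, and a minimal large set is a singleton $\{i\}$. Moreover every set containing $i$ is large.

Given $x\in D^n$, partition the places according to the entries of $x$. The part containing $i$ is large, so $x_i\in S$ implies $f(x)\in S$ for $S\in\{\alpha,\beta\}$. \qed
\end{proof}

Suppose a binary polymorphism has two $\alpha\beta$-projective co-ordinates. It maps $\alpha\times\beta$ and $\beta\times\alpha$ into $\alpha\cap\beta$, which is therefore non-empty. So we may name the elements so that $D=\{a,b,c\}$, $\alpha=\{a,c\}$ and $\beta=\{b,c\}$, and the polymorphism is $s$. It remains to treat this case, which is that of \cite{ZM}.

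A \emph{detector} for $p\in\{a,b\}^n$ with \emph{output} $u\in\{a,b\}$ is a pp-definable relation $O(x,y)$ of arity $n+1$ with two properties. First, $O(p,y)$ holds exactly for $y=u$. Second, for each $x\neq p$ in $D^n$ it holds for some $y\neq u$.

\begin{lemma}\label{lem:detector}
Let $\Gamma$ on $\{a,b,c\}$ be preserved by $s$. If $D^n\setminus\{(a,\ldots,a)\}$ is pp-definable for all $n$, then $(a,a)$ has a detector. The same holds with $b$ in place of $a$.
\end{lemma}
\begin{proof}
Let $\kappa\geq 2$ bound the arities in $\Gamma$, and let $n$ be large in terms of $\kappa$. Let $\Phi$ be the quantifier-free part of a pp-definition of the relation, with free variables $x=(x_1,\ldots,x_n)$. Take a variable $y$ of $\Phi$ and $u\in\{a,b\}$. We call $(y,u)$ a \emph{fact} if there is a pp-definable relation $\Psi$ such that every solution of $\Phi$ satisfies $\Psi(x,y)$, and $\Psi(a,\ldots,a,y')$ holds exactly for $y'=u$. Each $(x_i,a)$ is a fact.

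We claim that there are at most $\kappa$ facts that no solution of $\Phi$ satisfies together. Suppose not. Then no variable has two facts, and each atom of $\Phi$ has a satisfying assignment that respects the facts about its variables. If a variable has the same value $u\neq c$ in all these assignments, we obtain a fact about it by conjoining the atom with the relations $\Psi$ of those facts. So applying $s$ to all these assignments gives the one in which variables with a fact have their stated value and the others have value $c$. This rule therefore defines a solution of $\Phi$ with $x=(a,\ldots,a)$, a contradiction.

For $1\leq i<j\leq n+1$, choose a solution of $\Phi$ in which $x$ is $b$ at the places $i,\ldots,j-1$ and $a$ elsewhere. Colour $\{i,j\}$ with one of our $\kappa$ or fewer facts that this solution violates. By Ramsey's theorem there are $i<j<l$ whose three pairs have the same colour $(y,u)$. In the relation $\Psi$ of this fact, identify the places $i,\ldots,j-1$, identify the places $j,\ldots,l-1$, and set the other places of $x$ to $a$.

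The resulting ternary relation forces $u$ at $(a,a)$ and allows a value other than $u$ at $(a,b)$, $(b,a)$ and $(b,b)$. Every other pair is obtained by $s$ from two pairs over $\{a,b\}$, not both $(a,a)$. So it too allows a value other than $u$. \qed
\end{proof}

\begin{proposition}\label{prop:three}
Let $\Gamma$ on $\{a,b,c\}$ be preserved by $s$. Then $\Pol(\Gamma)$ has the EGP if and only if $D^2\setminus\{p\}$ is pp-definable for each $p\in\{a,b\}^2$, and both $(a,a)$ and $(b,b)$ have detectors.
\end{proposition}
\begin{proof}
(Forwards.) All polymorphisms are $\alpha\beta$-projective for some $\alpha$ and $\beta$. Since $s$ is among them, these sets are $\{a,c\}$ and $\{b,c\}$. If a polymorphism takes the value $a$ or $b$, then its projective argument has that same value. So $D^n\setminus\{p\}$ is invariant for all $p\in\{a,b\}^n$, and Lemma~\ref{lem:detector} applies.

(Backwards.) Let $p\in\{a,b\}^n$. Equality is a detector for each single entry of $p$. Suppose two disjoint parts of $p$ have detectors with the same output $u$. Feeding both into a detector for $(u,u)$ gives a detector for their union. Repeating this leaves at most two detectors, and we constrain their outputs with a suitable binary relation from the hypothesis. This defines $D^n\setminus\{p\}$. Hence every generating set of $D^n$ contains $\{a,b\}^n$. \qed
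\end{proof}

\begin{corollary}\label{cor:three}
For $|D|\leq 3$, switchability and collapsibility are decidable for finite languages on $D$ that contain all constants.
\end{corollary}
\begin{proof}
If $|D|=3$ and $s$ preserves $\Gamma$ for some choice of $c$, we check the condition of Proposition~\ref{prop:three}. It involves only relations of arity at most three. Otherwise Lemma~\ref{lem:ternary} applies to every pair $\alpha,\beta$, and we test Zhuk's criterion on the ternary polymorphisms. This decides switchability. For these languages switchability is equivalent to collapsibility; see \cite{CMMZ} for two elements and \cite{ZM,CMZ} for three. \qed
\end{proof}

Corollaries~\ref{cor:undec} and~\ref{cor:three} together prove Theorem~\ref{thm:threshold}.

\begin{thebibliography}{99}

\bibitem{Barto}
L.~Barto. Finitely related algebras in congruence distributive varieties have near unanimity terms. \emph{Canad. J. Math.} 65 (2013).

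\bibitem{BartoBulin}
L.~Barto and J.~Bul\'{\i}n. Deciding absorption in relational structures. \emph{Algebra Universalis} 78 (2017).

\bibitem{CMM}
C.~Carvalho, F.~Madelaine and B.~Martin. From complexity to algebra and back: digraph classes, collapsibility and the PGP. In \emph{LICS 2015}. Full version arXiv:1501.04558.

\bibitem{CMMZ}
C.~Carvalho, F.~Madelaine, B.~Martin and D.~Zhuk. The complexity of quantified constraints: collapsibility, switchability and the algebraic formulation. \emph{ACM Trans. Comput. Log.} 24 (2023).

\bibitem{CMZ}
C.~Carvalho, B.~Martin and D.~Zhuk. The complexity of quantified constraints using the algebraic formulation. In \emph{MFCS 2017}. Full version arXiv:1701.04086.

\bibitem{ChenSicomp}
H.~Chen. The complexity of quantified constraint satisfaction: collapsibility, sink algebras, and the three-element case. \emph{SIAM J. Comput.} 37 (2008), 1674--1701.

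\bibitem{ChenPGP}
H.~Chen. Quantified constraint satisfaction and the polynomially generated powers property. \emph{Algebra Universalis} 65 (2011), 213--241.

\bibitem{Geiger}
D.~Geiger. Closed systems of functions and predicates. \emph{Pacific J. Math.} 27 (1968).

\bibitem{KKS}
K.~Kearnes, E.~Kiss and \'A.~Szendrei. Growth rates of algebras, I: pointed cube terms. arXiv:1311.2352.

\bibitem{Larrauri}
A.~Larrauri. Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639.

\bibitem{MMM}
P.~Markovi\'c, M.~Mar\'oti and R.~McKenzie. Finitely related clones and algebras with cube terms. \emph{Order} 29 (2012).

\bibitem{Maroti}
M.~Mar\'oti. On the (un)decidability of a near-unanimity term. \emph{Algebra Universalis} 57 (2007).

\bibitem{Minsky}
M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Moore}
M.~Moore. Finite degree clones are undecidable. arXiv:1811.05056.

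\bibitem{Nisan}
N.~Nisan. CREW PRAMs and decision trees. \emph{SIAM J. Comput.} 20 (1991).

\bibitem{ZhukNU}
D.~Zhuk. The existence of a near-unanimity function is decidable. \emph{Algebra Universalis} 71 (2014).

\bibitem{ZhukGap}
D.~Zhuk. The size of generating sets of powers. \emph{J. Combin. Theory Ser. A} 167 (2019), 91--103.

\bibitem{ZM}
D.~Zhuk and B.~Martin. Switchability and collapsibility of Gap Algebras. arXiv:1510.06298.

\end{thebibliography}

\end{document}
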